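# The Price of Independent Sampling in Least-Squares Learning with Distributed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares problems with $N$ samples and condition number $\kappa$ whose features are divided among $K$ agents. In each round, every agent is handed its own independent random sample and may multiply one vector by its data block for that sample and one by the transpose. For $K\ge\log_2N$, $\kappa$ above an absolute constant, and fixed small accuracy, we prove that the optimal number of rounds on a network of diameter $D$ is $N+(N^{3/4}+D)\sqrt\kappa$, up to logarithmic factors and in the worst case over dimensions. The algorithm sends one prediction vector per link direction per round. The lower bound covers all randomized algorithms and uses vector-valued predictions of polynomial dimension. Its $N^{3/4}\sqrt\kappa$ term persists when communication is free, whereas a common sample index then permits about $N+\sqrt{N\kappa}$ rounds.

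**Keywords:** distributed features, independent random updates, dynamic tracking, acceleration, oracle complexity.

## 1. INTRODUCTION AND MOTIVATION

Consider $K\ge2$ networked agents that hold different features of the same $N\ge 2$ samples. Agent $k$ owns a parameter block $w_k\in\mathbb R^{M_k}$ and data blocks $X_{nk}\in\mathbb R^{M_0\times M_k}$. Together, the agents seek the minimizer $w^\star$ of

$$J(w)=\frac1{2N}\sum_{n=1}^N\Big\|\sum_{k=1}^KX_{nk}w_k-y_n\Big\|^2+\frac\rho2\|w\|^2. \tag{1}$$

As the parameters move, the agents must follow the $N$ predictions $\sum_kX_{nk}w_k$. This is one of the tasks that motivated Ying, Yuan and Sayed [1] to study average tracking when each agent observes one random entry per round. Their simulations suggest that independently selected entries work about as well as synchronized ones, and they propose learning with distributed features as the next application.

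We ask whether independence remains free in that application. Let $\kappa$ be the condition number, and ignore logarithms and communication for the moment. With a common sample index, $N+\sqrt{N\kappa}$ rounds suffice. With independent indices, the agents can wait until everyone has seen every sample and then take an accelerated step, for a total of $N\sqrt\kappa$ rounds. We show that, when $K\ge\log_2N$ and the data are accessed through matrix-vector products, the optimal dimension-free complexity at fixed small accuracy is

$$N+N^{3/4}\sqrt\kappa .$$

At $\kappa=N$, this is $N^{5/4}$, compared with $N$ for a common index and $N^{3/2}$ for waiting. A polynomial penalty is already present with four agents. The upper bound (Theorem 1) holds for all $K$ and all dimensions. The lower bound on the sampling cost (Theorem 2) needs vector-valued predictions.

**Related works:** Three lines of research are relevant.

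1) *Distributed features.* The linearly convergent method of [2] uses a common index. The asynchronous methods of [4, 5] use a common sample sequence or collect every agent's contribution to a requested sample. The methods of [6, 7] work with all samples at once. The closest setting is VAFL [3], which allows uncoordinated samples and vector embeddings, and obtains an $O(1/t)$ rate for strongly convex costs. We know of no earlier result that improves polynomially on $N\sqrt\kappa$ for (1) with independent indices, or that excludes $N+\sqrt{N\kappa}$.

2) *Finite sums.* When whole components can be queried, $N+\sqrt{N\kappa}$ is attainable [8, 9] and optimal for smooth convex components [10]. The expression $N^{3/4}\sqrt\kappa$ is known for sums of nonconvex components [11, 12]. Here all components are convex, and the exponent comes from the sampling.

3) *Techniques.* Our algorithm uses inverse-probability weighting as in learning from partial attributes [13], dyadic partial sums [14], nested variance reduction [15], a regularized inner problem [8], and acceleration under relative noise [16]. The lower bound draws on chain functions [17], conditioning on matrix-vector queries [18], and the cancelling masks of secure aggregation [19]. Weak hiding across components also appears in [21]. The diameter term adapts the construction of [20] to unrestricted algorithms.

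**Notation:** We write $X_n=[X_{n1}\ \cdots\ X_{nK}]$, $H=\frac1N\sum_nX_n^{\mathsf T}X_n$, and $H_\lambda=H+\lambda I$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|u\|_B^2=u^{\mathsf T}Bu$, and $P_E$ is the orthogonal projection onto $E$. The letters $c,C$ denote positive absolute constants.

## 2. MODEL AND BASE ALGORITHM

### 2.1. Access model

**Assumption 1 (Conditioning).** We have $\|X_n\|\le1$ for all $n$, $0\le\rho\le1/\kappa\le1$, and $H+\rho I\succeq I/\kappa$. □

**Assumption 2 (Independent sampling).** The network is undirected and connected, with diameter $D$. Everything except the matrices $X_{nk}$ is public. In each round, agent $k$ receives an index $n$ that is uniform on $\{1,\dots,N\}$, independently across agents and rounds. It may make one *forward pass* $u\mapsto X_{nk}u$, then one *backward pass* $z\mapsto X_{nk}^{\mathsf T}z$, and then send messages to its neighbors. It has no other access to the data. □

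Memory and local computation are unrestricted. We also consider the stronger *pooled model*. There, agents $1,\dots,K$ make their forward passes in order, then their backward passes, and every index and answer is immediately known to everyone.

An algorithm *has accuracy $\varepsilon$* if, on every instance of the given dimensions satisfying Assumption 1, the agents output blocks $\hat w_k$ such that $\|\hat w-w^\star\|\le\varepsilon\|w^\star\|$ with probability at least $3/4$.

### 2.2. Review of the accelerated step

For $0<\nu\le1$, put $\theta=\sqrt\nu/2$ and consider

$$\psi=\frac{x+\theta z}{1+\theta},\qquad x^+=\psi-\frac G2,\qquad z^+=(1-\theta)z+\theta\psi-\frac G{4\theta}. \tag{2}$$

The following is a form of the argument in [16, 17]. It holds for any inner product, with norms and gradients defined by that product.

**Lemma 1 (Accelerated step).** Let $f$ be $\nu$-strongly convex with minimizer $x^\star$, and let $g=\nabla f(\psi)$. Suppose that

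$$\mathbb EG=g,\qquad \mathbb E\|G\|^2\le2\|g\|^2,\qquad \mathbb Ef(x^+)\le f(\psi)-\|g\|^2/4 .$$

Then $V=f(x)-f(x^\star)+\frac\nu2\|z-x^\star\|^2$ satisfies $\mathbb EV^+\le(1-\theta)V$.

**Proof:** Let $\bar z=(1-\theta)z+\theta\psi$. Expanding the square and adding the descent inequality gives

$$\mathbb EV^+\le f(\psi)-f(x^\star)+\tfrac\nu2\|\bar z-x^\star\|^2-\theta\langle g,\bar z-x^\star\rangle .$$

Since $\theta(z-\psi)=\psi-x$, the last term equals $\theta\langle g,x^\star-\psi\rangle+(1-\theta)\langle g,x-\psi\rangle$. By strong convexity, it is at most

$$\theta\big(f(x^\star)-f(\psi)-\tfrac\nu2\|\psi-x^\star\|^2\big)+(1-\theta)\big(f(x)-f(\psi)\big).$$

Finally, use $\|\bar z-x^\star\|^2\le(1-\theta)\|z-x^\star\|^2+\theta\|\psi-x^\star\|^2$. ∎

## 3. SYNCHRONIZED RANDOM UPDATES

Suppose, for comparison, that all agents in the pooled model receive the same index $n$. Their forward passes give $X_nw$, and their backward passes give $X_n^{\mathsf T}(X_nw-y_n)$. Thus a round supplies one random component gradient, and $O(N\log N)$ expected rounds supply a full gradient. Accelerated variance reduction [8, 9] then takes $N+\sqrt{N\kappa}$ rounds, up to logarithmic factors.

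Agents that control their own sampling can arrange a common index by sharing a seed [2]. Our results concern indices that they do not control.

## 4. INDEPENDENT RANDOM UPDATES

### 4.1. A first attempt

Fix a rooted spanning tree of depth at most $D$. By pipelining, it can compute and distribute $m$ sums of prediction vectors in $O(m+D)$ rounds, with one vector and one index per message.

To evaluate $\nabla J(w)$ exactly, each agent waits until it has made a forward pass on every sample. The tree sums the results, and each agent waits again to make all backward passes. Completion is signalled through the tree. By the coupon-collector bound, the expected time is

$$O(N\log(NK)+D). \tag{3}$$

Using this gradient in (2) takes about $N\sqrt\kappa$ rounds. We will reduce the number of exact gradients by a factor of nearly $N^{1/4}$.

### 4.2. Products from pairwise coincidences

In a short window, a sample is unlikely to reach all the agents. However, each block $\frac1N\sum_nX_{nk}^{\mathsf T}X_{nk'}$ of $H$ involves only two agents, so pairwise coincidences suffice to estimate it.

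> **Algorithm 1 [Product $\widehat H_mu$ with window $1\le m\le N$]**
>
> Set $\pi=1-(1-1/N)^m$.
>
> 1. The root draws and announces a uniform $m$-element set $S$ of samples.
> 2. For $m$ rounds, agent $k$ stores $X_{nk}u_k$ whenever it receives $n\in S$. Let $\alpha_{nk}$ indicate that it received $n$ in this window.
> 3. The tree distributes $z_n=\pi^{-1}\sum_k\alpha_{nk}X_{nk}u_k$ for $n\in S$.
> 4. In $m$ further rounds, with corresponding indicators $\beta_{nk}$, agent $k$ computes
> $$(\widehat H_mu)_k=\frac1{m\pi}\sum_{n\in S}\beta_{nk}X_{nk}^{\mathsf T}z_n .$$

### 4.3. Tracking over several time scales

Dynamic averaging follows a signal by accumulating its increments [1]. We follow $H\psi_t$ in this way, using longer windows for increments that span more steps. Let $b(t)$ be the largest power of two dividing $t$. Let $\tau$ be the largest power of two such that

$$16\le\tau\le16\sqrt\kappa,\qquad 2^{15}\tau^4\log_2\tau\le N. \tag{4}$$

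Such a $\tau$ exists unless $N$ is below an absolute constant. Put $\lambda=256/\tau^2\in[1/\kappa,1]$ and $m=\lceil N/\tau\rceil$. Then $b(t)m\le N$ for $1\le t<\tau$.

> **Algorithm 2 [Approximation $Bg$ of $H_\lambda^{-1}g$]**
>
> **Initialize** $x_0=z_0=h_0=0$.
>
> **For** $t=0,\dots,\tau-1$, apply (2) with $\nu=\lambda$ and $G_t=h_t+\lambda\psi_t-g$. For $t\ge1$, a fresh call to Algorithm 1 gives
> $$h_t=h_{t-b(t)}+\widehat H_{b(t)m}\big(\psi_t-\psi_{t-b(t)}\big). \tag{5}$$
> **Return** $Bg=x_\tau$.

The output is linear in $g$, so $B$ is a random matrix. It serves as a preconditioner.

> **Algorithm 3 [Learning with independent random updates]**
>
> **Initialize** $x=z=0$.
>
> **Repeat:** evaluate $\nabla J(\psi)$ as in Section 4.1. Apply (2) with $\nu=0.4/(\lambda\kappa)$ and $G=0.9\,B\nabla J(\psi)$, using a fresh run of Algorithm 2.
>
> **Return** $\hat w=x$.

Each agent forms its own block of all linear combinations. No parameter blocks are communicated.

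## 5. CONVERGENCE ANALYSIS

### 5.1. Accuracy of Algorithm 1

**Lemma 2 (Product variance).** Algorithm 1 takes $O(m+D)$ rounds and satisfies

$$\mathbb E\widehat H_m=H,\qquad \mathbb E\|(\widehat H_m-H)u\|^2\le\frac{12N^2}{m^3}\|u\|^2 .$$

**Proof:** The arrays $\alpha,\beta$ and the set $S$ are independent, which gives the mean.

For fixed $k$, the indicators $\alpha_{nk}$ have variance $\pi(1-\pi)$. Their common covariance is $(1-2/N)^m-(1-1/N)^{2m}\in[-\pi^2,0]$. Their covariance matrix is therefore at most $\pi I$. Different agents are independent, so for any fixed vectors $a_{nk}$,

$$\mathbb E\Big\|\sum_{n,k}(\alpha_{nk}/\pi-1)a_{nk}\Big\|^2\le\frac1\pi\sum_{n,k}\|a_{nk}\|^2. \tag{6}$$

The same holds for $\beta$. Moreover,

$$\mathbb E\|z_n\|^2=\|X_nu\|^2+\frac{1-\pi}\pi\sum_k\|X_{nk}u_k\|^2\le\frac{\|u\|^2}\pi .$$

Decompose the variance by averaging over $\beta$, then $\alpha$, then $S$. By (6) and $\sum_k\|X_{nk}^{\mathsf T}z_n\|^2\le\|z_n\|^2$, the first contribution is at most $\|u\|^2/(m\pi^2)$. Applying (6) to $X_n^{\mathsf T}X_{nk}u_k/m$ bounds the second by $\|u\|^2/(m\pi)$. The third comes from sampling without replacement and is at most $\|u\|^2/m$. Finally, $\pi\ge m/(2N)$. ∎

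### 5.2. Accuracy of Algorithm 2

**Lemma 3 (Random preconditioner).** Algorithm 2 takes $O(N\log\tau+D\tau)$ rounds. The matrix $\mathbb EB$ is a polynomial in $H$, and

$$\mathbb E\|Bg-H_\lambda^{-1}g\|_{H_\lambda}^2\le\tfrac1{100}\|H_\lambda^{-1}g\|_{H_\lambda}^2. \tag{7}$$

**Proof:** The running time follows from $\sum_{t=1}^{\tau-1}b(t)=\frac\tau2\log_2\tau$.

Let $x^\star=H_\lambda^{-1}g$ and $f(x)=\frac12\|x-x^\star\|_{H_\lambda}^2$. Define

$$\Delta_t=(x_t-x^\star,z_t-x^\star),\qquad |(a,a')|^2=\|a\|_{H_\lambda}^2+\lambda\|a'\|^2,\qquad R=|\Delta_0|\le\sqrt2\|x^\star\|_{H_\lambda}.$$

Since $H_\lambda\preceq2I$, Lemma 1 applies to exact gradients with $\theta=8/\tau$. An exact step is therefore a linear map $\Phi$ with $|\Phi\Delta|^2\le(1-\theta)|\Delta|^2$. A gradient error $\delta$ adds $-(\delta/2,\delta/(4\theta))$ to the state, and this vector has $|\cdot|$-norm at most $\|\delta\|$.

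The errors $\xi_i=(\widehat H_{b(i)m}-H)(\psi_i-\psi_{i-b(i)})$ are martingale differences. Unrolling (5) gives

$$\delta_t:=h_t-H\psi_t=\sum_{i\ge1:\ i\le t<i+b(i)}\xi_i .$$

Each $\xi_i$ thus enters at most $b(i)$ steps. Consequently,

$$\Delta_{t+1}=\Phi^{t+1}\Delta_0+\sum_{i=1}^t\Psi_{t,i}\xi_i, \tag{8}$$

where $\Psi_{t,i}$ is deterministic and has norm at most $b(i)$. In particular, the mean output equals the output with exact gradients. That output is a polynomial in $H$ applied to $g$.

We prove by induction that $\mathbb E\|\psi_i-\psi_{i-1}\|^2\le9R^2$. Suppose this holds for $1\le i\le t$, where $0\le t<\tau$. The triangle inequality in $L^2$, Lemma 2 and (4) give

$$\sum_{i=1}^tb(i)^2\,\mathbb E\|\xi_i\|^2\le\frac{108N^2R^2}{m^3}\sum_{i<\tau}b(i)\le\frac{54\tau^4\log_2\tau}NR^2\le\frac{R^2}{400}.$$

By orthogonality, both $\delta_t$ and the sum in (8) have $L^2$ norm at most $R/20$. Hence $\Delta_t$ and $\Delta_{t+1}$ have $L^2$ norm at most $1.05R$.

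From (2), $\|\psi-x\|\le|\Delta|/\sqrt2$, and therefore $\|\nabla f(\psi)\|\le2\sqrt2|\Delta|$. It follows that

$$\|\psi_{t+1}-\psi_t\|\le|\Delta_{t+1}|/\sqrt2+\sqrt2|\Delta_t|+\|\delta_t\|/2 .$$

The right side has $L^2$ norm at most $3R$, which completes the induction.

Finally, (8) bounds the $L^2$ norm of $\Delta_\tau$ by $(e^{-4}+1/20)R\le\|x^\star\|_{H_\lambda}/10$. ∎

### 5.3. Convergence of Algorithm 3

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for all dimensions and $0<\varepsilon<1$, accuracy $\varepsilon$ is attainable in

$$O\Big(\Big[N\log(NK)+\big(N^{3/4}\log^{5/4}(NK)+D\big)\sqrt\kappa\Big]\log\frac{2\kappa}\varepsilon\Big)$$

rounds. Apart from synchronization signals, each message contains at most one vector in $\mathbb R^{M_0}$ and one index.

**Proof:** Put $Q=0.9\,\mathbb EB$. This matrix is a polynomial in $H$, so (7) and Jensen's inequality imply

$$0.81H_\lambda^{-1}\preceq Q\preceq H_\lambda^{-1}.$$

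Also, $H_\rho\preceq H_\lambda\preceq2\lambda\kappa H_\rho$. In the norm $\|\cdot\|_{Q^{-1}}$, the cost $J$ is therefore $1$-smooth and $0.4/(\lambda\kappa)$-strongly convex. If $g$ is its Euclidean gradient, its gradient in this geometry is $Qg=\mathbb EG$. By (7),

$$\mathbb E\|G\|_{Q^{-1}}^2\le\mathbb E\|Bg\|_{H_\lambda}^2\le1.21\,g^{\mathsf T}H_\lambda^{-1}g\le2\|Qg\|_{Q^{-1}}^2 .$$

Smoothness now gives the descent hypothesis of Lemma 1.

Initially $V\le2\|w^\star\|^2$, and always $V\ge\|x-w^\star\|^2/(2\kappa)$. After $O((\sqrt\kappa/\tau)\log(2\kappa/\varepsilon))$ iterations, we thus have $\mathbb E\|x-w^\star\|^2\le\varepsilon^2\|w^\star\|^2/8$.

By (3) and Lemma 3, an iteration takes $O(N\log(NK)+D\tau)$ expected rounds. Maximality of $\tau$ gives

$$\sqrt\kappa/\tau=O\big(1+\sqrt\kappa\,(\log N/N)^{1/4}\big).$$

The expected time therefore satisfies the stated bound. Stop at eight times that bound and apply Markov's inequality to both time and error.

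If (4) has no solution, $N$ is bounded. In that case, (2) with exact gradients and $\nu=1/\kappa$ gives the result. ∎

## 6. LOWER BOUNDS

**Theorem 2 (Lower bounds).** Let $0<\varepsilon\le\varepsilon_0$, a small absolute constant. In each case below, there are dimensions polynomial in $N,K,\kappa,\log(1/\varepsilon)$ for which every randomized $T$-round algorithm with accuracy $\varepsilon$ satisfies the stated bound.

**(a)** Let $2\le K_0\le K$, $N\ge40K_0$, and $L=N^{1-1/K_0}$. If $\kappa\ge CK_0^{5/2}\sqrt L$, then, even in the pooled model,

$$T\ge c\,K_0^{-5/4}\,N^{\frac34(1-1/K_0)}\sqrt\kappa\,\log(1/\varepsilon).$$

**(b)** Even in the pooled model, $T>N/4$.

**(c)** If $\kappa\ge C$, then on every network of diameter $D$, even with messages of unlimited size, $T\ge cD\sqrt\kappa\log(1/\varepsilon)$.

The proof hides the solution behind a chain of random rotations. In part (a), the rotations are covered by masks that cancel when all agents' contributions to a sample are added. We show that, between two such events, an algorithm makes only a bounded amount of progress along the chain.

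We use three standard facts.

**(F1)** Suppose independent matrices, each either Haar orthogonal or with i.i.d. centered Gaussian entries, are queried by adaptive left and right vector products. Given the answers, they remain independent. The block of a Gaussian matrix orthogonal to its queried rows and columns is still i.i.d. Gaussian. A Haar matrix whose answers determine it on $E$, with image $F$, restricts to a uniform isometry $E^\perp\to F^\perp$. This follows from rotation invariance by induction on the queries.

**(F2)** For an $a\times b$ standard Gaussian matrix $\Gamma$, we have $\mathbb P(\|\Gamma\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. If $a\ge b$, the same probability bound holds for $\sigma_{\min}(\Gamma)<\sqrt a-\sqrt b-t$ [22].

**(F3)** A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^{d'}$ exceeds its median by more than $t$ with probability at most $e^{-(d'-2)t^2/2}$ [23].

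### 6.1. A chain of rotations

Fix positive integers $\Lambda,r$ and a number $0<\gamma\le1/2$. Set

$$q=1-\gamma,\qquad \ell=5\Lambda+30+\lceil1/\gamma\rceil,\qquad \eta=\frac1{1000\ell},\qquad d=2000\ell^2r^2. \tag{9}$$

Let $U_1,\dots,U_\ell$ be independent Haar orthogonal $d\times d$ matrices. Fix a unit vector $v_0$ and put

$$v_j=U_jv_{j-1},\qquad s^\star=(q^jv_j)_{j=0}^\ell .$$

We will divide an execution into $\Lambda$ phases. A *record* consists of a filtration $(\mathcal G_p)_{p=0}^\Lambda$ and $\mathcal G_p$-measurable subspaces $E_j(p)\subset\mathbb R^d$. These increase with $p$, start from $\{0\}$, and have dimension at most $r$. The record is used only in the analysis. Write

$$F_j(p)=U_jE_j(p),\qquad \mu_0(p)=v_0,\qquad \mu_j(p)=U_jP_{E_j(p)}\mu_{j-1}(p).$$

We require two properties.

**(R1)** The restriction of $U_j$ to $E_j(p)$ is $\mathcal G_p$-measurable. Given $\mathcal G_p$, the restrictions $E_j(p)^\perp\to F_j(p)^\perp$ are independent uniform isometries.

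**(R2)** For $2\le j<\ell$ and $p\ge1$, let $a$ be the projection of $\mu_{j-1}(p)$ onto $E_j(p-1)^\perp$. Let $Y$ be the projection of the subspace $E_{j+1}(p)$ onto $F_j(p-1)^\perp$. Then

$$\mathbb E\|P_YU_ja\|^2\le\tfrac12\mathbb E\|a\|^2+\eta .$$

**Lemma 4 (Bounded progress).** Suppose (R1) and (R2) hold, and $\hat s=(\hat s_j)_{j=0}^\ell$ satisfies $\hat s_j\in E_{j+1}(\Lambda)$ for $j<\ell$. Then, with probability at least $0.98$,

$$\|\hat s-s^\star\|\ge e^{-10\gamma\Lambda-31}\|s^\star\| .$$

**Proof:** Split $v_j=U_jP_{E_j(p)}v_{j-1}+U_j(I-P_{E_j(p)})v_{j-1}$. Given $\mathcal G_p$ and $v_{j-1}$, the second term is centered and has covariance at most $2I/d$. Induction gives

$$\mathbb E[v_j\mid\mathcal G_p]=\mu_j(p),\qquad \operatorname{Cov}(v_j\mid\mathcal G_p)\preceq(2j/d)I. \tag{10}$$

Define $g_j(p)=\mathbb E\|P_{E_j(p)}v_{j-1}\|^2$. Fix $j,p$ as in (R2), and write $\mu=\mu_{j-1}(p)=a+a'$, with $a'\in E_j(p-1)$. Given $\mathcal G_p$, the vector $v_{j-1}$ is independent of $U_j$. By (10) and $2\ell r/d\le\eta$,

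$$g_{j+1}(p)\le\mathbb E\|P_{E_{j+1}(p)}U_j\mu\|^2+\eta .$$

Since $E_{j+1}(p)\subset F_j(p-1)\oplus Y$, the squared norm is at most $\|a'\|^2+\|P_YU_ja\|^2$. Property (R2) and $\|\mu\|^2=\|a\|^2+\|a'\|^2$ give

$$g_{j+1}(p)\le\tfrac12\mathbb E\|a'\|^2+\tfrac12\mathbb E\|\mu\|^2+2\eta .$$

By (10) and Jensen's inequality, $\mathbb E\|a'\|^2\le g_j(p-1)$. Similarly, $\mathbb E\|\mu\|^2=\mathbb E\|P_{E_{j-1}(p)}\mu_{j-2}(p)\|^2\le g_{j-1}(p)$. Hence

$$g_{j+1}(p)\le\tfrac12g_j(p-1)+\tfrac12g_{j-1}(p)+2\eta. \tag{11}$$

We have $g_j(0)=0$ and $g_1(p),g_2(p)\le1$. Because $\frac12(4/5)^4+\frac12(5/4)^2<1$, induction on $j$ gives

$$g_j(p)\le(4/5)^{j-2-5p}+2j\eta .$$

In particular, $g_{j+1}(\Lambda)\le0.01$ for $j_0:=5\Lambda+30\le j<\ell$. By Markov's inequality, with probability at least $0.98$,

$$\|\hat s-s^\star\|^2\ge\sum_{j=j_0}^{\ell-1}q^{2j}\big(1-\|P_{E_{j+1}(\Lambda)}v_j\|^2\big)\ge\frac12\sum_{j=j_0}^{\ell-1}q^{2j}\ge\frac{q^{2j_0}}4\|s^\star\|^2 .$$

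The claim follows from $q\ge e^{-2\gamma}$. ∎

The two coefficients in (11) sum to one. This prevents chance correlations from growing exponentially along the chain, and allows $d$ to be polynomial.

### 6.2. The cost of independent sampling

**Proof of Theorem 2(a):** Only agents $1,\dots,K_0$, called *active*, receive features. For a small absolute constant $c_1\le1$, set

$$\sigma=\frac{c_1}{K_0(K_0L)^{1/4}},\qquad \gamma=\frac{10}{\sigma\sqrt\kappa}.$$

The hypothesis on $\kappa$ ensures $\gamma\le1/2$. It suffices to rule out

$$T=\Big\lfloor\frac{L\log(1/\varepsilon)}{800\gamma}\Big\rfloor .$$

Put $R=\lfloor8T/L\rfloor+1$, $\Lambda=5R$, and $r=(2K_0T+1)N$, and use (9).

*Step 1: The instance.* For $1\le j\le\ell$, draw matrices $A_n^j\in\mathbb R^{d\times d}$ and $G_{nk}^j\in\mathbb R^{d\times2d}$ with independent $\mathcal N(0,1/d)$ entries, independently of the rotations. These matrices, together with $U_j$, form *link $j$*. Let $\bar G_n^j$ be the average of $G_{nk}^j$ over the active agents, and define

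$$W_{nk}^j=G_{nk}^j-\bar G_n^j+\sigma A_n^j[-U_j\ \ I].$$

Write $w_k=(w_{k,0},\dots,w_{k,\ell})$, with blocks in $\mathbb R^d$. Take $\rho=0$, $y_n=(\sigma v_0/5,0,\dots,0)$, and

$$X_{nk}w_k=\frac1{5\sqrt{K_0}}\Big(\sigma w_{k,0},\ \big(W_{nk}^j(qw_{k,j-1},w_{k,j})\big)_{j=1}^\ell\Big). \tag{12}$$

The masks cancel in the sum over $k$. Thus $w_{k,j}^\star=q^jv_j/\sqrt{K_0}$ has zero residual.

To check Assumption 1, put $s_j=K_0^{-1/2}\sum_kw_{k,j}$ and $\tilde w_{k,j}=w_{k,j}-s_j/\sqrt{K_0}$. Then $\|w\|^2=\|s\|^2+\|\tilde w\|^2$. For $j\ge1$, block $j$ of $5X_nw$ equals $\Gamma_n^jt_j$, where $\Gamma_n^j=[G_{n1}^j\ \cdots\ G_{nK_0}^j\ A_n^j]$ and

$$t_j=\Big(K_0^{-1/2}(q\tilde w_{k,j-1},\tilde w_{k,j})_{k\le K_0},\ \ \sigma(s_j-qU_js_{j-1})\Big).$$

By (F2) and $N\ge16(2K_0+1)$, with probability at least $0.99$ we have, for all $n$ and $j$,

$$\|\Gamma_n^j\|\le3\sqrt{K_0},\qquad \frac1N\sum_n(\Gamma_n^j)^{\mathsf T}\Gamma_n^j\succeq\frac14I .$$

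On this event, using $\sigma\le1/K_0$,

$$25\|X_nw\|^2\le18\|\tilde w\|^2+(1+36K_0)\sigma^2\|s\|^2\le25\|w\|^2 .$$

The map $s\mapsto(s_0,(s_j-qU_js_{j-1})_j)$ is the identity minus $q$ times a contraction, so its smallest singular value is at least $\gamma$. Therefore

$$100\,w^{\mathsf T}Hw\ge\sigma^2\gamma^2\|s\|^2+\frac{q^2}{K_0}\|\tilde w\|^2\ge\sigma^2\gamma^2\|w\|^2=\frac{100}\kappa\|w\|^2 .$$

Assumption 1 thus holds with probability at least $0.99$. The remaining steps use the unconditioned distribution. The algorithm is extended arbitrarily to instances that violate Assumption 1.

*Step 2: The phases.* Divide time into cycles. A cycle ends when some sample has reached all active agents during that cycle, or after $\lceil L\rceil$ rounds, whichever occurs first. Its length is at most $L/4$ with probability at most

$$N\Big(\frac L{4N}\Big)^{K_0}=4^{-K_0}\le\frac1{16}.$$

By Markov's inequality, with probability at least $7/8$, at least half of the first $R$ cycles are longer than $L/4$. Cycle $R$ then ends after round $T$.

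Fix such an index sequence and the algorithm's random seed. Make one phase from all rounds of a cycle except the last. Split the last round into four phases: agent 1's forward pass, the other forward passes, agent 1's backward pass, and the other backward passes. Every phase has the following property:

> At most $K_0L$ samples are used, and for each of them some active agent makes no pass on it. (13)

Append one phase in which agent 1 makes a forward pass on $\hat s=K_0^{-1/2}\sum_k\hat w_k$. There are at most $\Lambda$ phases in total, and we pad with empty ones.

*Step 3: The record.* For each link, maintain $E$, $F=UE$, and a subspace $Z$ of backward queries. We omit the link index when it is clear.

- On a forward pass with input $u$, query $Uu_{j-1}$ and $U^{\mathsf T}u_j$. Add $u_{j-1}$ and $U^{\mathsf T}u_j$ to $E$.
- On a backward pass with input $z$, add $z_j$ to $Z$. For every $n$, query $A_n^{\mathsf T}z_j$ and then $U^{\mathsf T}A_n^{\mathsf T}z_j$. Add the latter vectors to $E$.
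- After either pass, query every $A_n$ on $F$, every $G_{nk}$ on $E\times F$, and every $G_{nk}^{\mathsf T}$ on $Z$.

Let $\mathcal G_p$ be generated by these answers through phase $p$. They determine every answer given to the algorithm. Each pass adds at most $N$ dimensions to $E$, so $\dim E\le r$. Fact (F1) gives (R1), and the appended pass ensures $\hat s_j\in E_{j+1}(\Lambda)$.

Note also that $A_n^{\mathsf T}Z\subset F$, and that $E_j(p)$ depends only on link $j$ and the algorithm's query vectors.

*Step 4: Information available within a phase.* To verify (R2), condition on $\mathcal G_{p-1}$ and on all links other than $j$. Let $E,F,Z$ be the subspaces at the end of phase $p-1$. By (F1), the unexplored blocks

$$U':E^\perp\to F^\perp,\qquad A_n':F^\perp\to Z^\perp,\qquad G_{nk}':E^\perp\times F^\perp\to Z^\perp$$

are independent Haar and Gaussian matrices. Since $A_n^{\mathsf T}Z\subset F$, we have $A_n=A_nP_F+A_n'$. Each $W_{nk}$ is consequently a known matrix plus

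$$W_{nk}'=G_{nk}'-\bar G_n'+\sigma A_n'[-U'\ \ I].$$

For each sample used in the phase, select an absent agent as in (13). Reveal the *entire* matrices $W_{nk}'$ of the other $K_0-1$ active agents. This determines all of the algorithm's queries and answers in the phase. It also determines $a$ and $Y$ in (R2), because their dependence on the unexplored part of link $j$ is only through those queries.

For each such sample, split the revealed matrices into their average and their deviations from it. The deviations are jointly independent of the averages and $U'$. The average equals

$$\sigma A_n'[-U'\ \ I]+\omega\,\Xi_n,\qquad \omega^2=\frac1{K_0(K_0-1)},$$

where $\Xi_n$ is an independent matrix with $\mathcal N(0,1/d)$ entries. Indeed, its mask is $1/K_0$ times the difference between the average of the visible $G_{nk}'$ and the absent one.

Put $M=[-U'\ \ I]$, so that $MM^{\mathsf T}=2I$. Given $U'$, the rows $(\alpha_i,\beta_i)$ of these averages are independent centered Gaussian vectors. There are at most $K_0Ld$ of them. Their covariance and its inverse are

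$$\frac{\omega^2I+\sigma^2M^{\mathsf T}M}d,\qquad \frac d{\omega^2}\Big(I-\frac{\sigma^2}{\omega^2+2\sigma^2}M^{\mathsf T}M\Big).$$

The determinant does not depend on $U'$. In $\|\beta_i-U'\alpha_i\|^2$, only the cross term does. The posterior density of $U'$ relative to Haar measure is therefore proportional to

$$\exp\operatorname{tr}(\Theta^{\mathsf T}U'),\qquad \Theta=-\frac{d\sigma^2}{\omega^2(\omega^2+2\sigma^2)}\sum_i\beta_i\alpha_i^{\mathsf T}. \tag{14}$$

We have $\mathbb E[\beta_i\alpha_i^{\mathsf T}\mid U']=-\sigma^2U'/d$. The rows have dimension at most $2d$, and their covariance has norm $(\omega^2+2\sigma^2)/d$. Applying (F2) to the whitened rows shows that, with probability at least $1-2e^{-d}$,

$$\Big\|\sum_i\beta_i\alpha_i^{\mathsf T}\Big\|\le K_0L\sigma^2+C(\omega^2+2\sigma^2)\sqrt{K_0L}.$$

Since $\sigma/\omega\le c_1(K_0L)^{-1/4}$, a sufficiently small $c_1$ gives

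$$\|\Theta\|\le(c_1^4+Cc_1^2)d\le d/20. \tag{15}$$

*Step 5: The rotation remains hidden.* Fix revealed data satisfying (15), and suppose $a\ne0$. Any two unit vectors in $F^\perp$ are exchanged by a reflection. Composing $U'$ with this reflection preserves Haar measure and changes $U'$ by a rank-one matrix of norm $2$. It therefore changes the exponent in (14) by at most $2\|\Theta\|$. Hence the posterior density of $\zeta=U'a/\|a\|$, relative to the uniform law on the unit sphere of $F^\perp$, is at most $e^{d/10}$.

Under the uniform law, the median of $\|P_Y\zeta\|$ is at most $\sqrt{2r/(d-r)}\le0.1$. By (F3), the probability that $\|P_Y\zeta\|>0.7$ is at most $e^{-d/6}$. Its posterior probability is thus at most $e^{-d/15}$. Since $\|a\|\le1$,

$$\mathbb E\|P_YU_ja\|^2\le0.49\,\mathbb E\|a\|^2+e^{-d/15}+2e^{-d}\le\tfrac12\mathbb E\|a\|^2+\eta .$$

This proves (R2).

*Step 6: Conclusion.* We have $\|\hat w-w^\star\|\ge\|\hat s-s^\star\|$, $\|w^\star\|=\|s^\star\|$, and $\Lambda\le40T/L+5$. Take $\varepsilon_0=e^{-113}$. By Lemma 4, with conditional probability at least $0.98$, the relative error is at least

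$$e^{-400\gamma T/L-56}\ge e^{-56}\sqrt\varepsilon>\varepsilon .$$

Over the instance, seed and indices, the success probability is at most $1/8+0.02$. An algorithm with accuracy $\varepsilon$ would succeed with probability at least $0.99\cdot3/4$. This is a contradiction. ∎

### 6.3. The sample and diameter terms

**Proof of Theorem 2(b):** Give agent 1 one scalar feature. Take $\rho=1/\kappa$, $y_n=1$, and $X_{11}=\pm1$ with a uniform sign, and let all other data be zero. If $T\le N/4$, agent 1 misses sample 1 with probability at least $3/4$. The output is then independent of the sign and fails for at least one of its two values. The failure probability is at least $3/8$. ∎

**Proof of Theorem 2(c):** Give features only to two agents at distance $D$, numbered 1 and 2. Let $k(j)=1$ for odd $j$ and $k(j)=2$ for even $j$. Use (9) with

$$\gamma=20/\sqrt\kappa,\qquad T=\lfloor D\log(1/\varepsilon)/(20\gamma)\rfloor,\qquad \Lambda=\lceil T/D\rceil+1,\qquad r=2T+1 .$$

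For every $n$, set

$$3X_nw=\Big(w_1-w_2,\ w_{1,0},\ \big(w_{k(j),j}-qU_jw_{k(j),j-1}\big)_{j=1}^\ell\Big),\qquad 3y_n=(0,v_0/\sqrt2,0),$$

and take $\rho=0$. Then $\|X_n\|\le1$ and $w_1^\star=w_2^\star=s^\star/\sqrt2$.

Replacing $w_2$ by $w_1$ in the link rows changes them by at most $2\|w_1-w_2\|$. The singular-value bound from Step 1 gives $\gamma\|w_1\|\le9\|X_nw\|$. Together with $\|w_1-w_2\|\le3\|X_nw\|$, this yields $\gamma\|w\|\le20\|X_nw\|$. Assumption 1 follows.

Fix the indices and seed, and use phases of $D$ rounds. Let $E_j$ be spanned by the inputs of products with $U_j$ and the outputs of products with $U_j^{\mathsf T}$. In a final phase, query $U_j$ on $\hat s_{j-1}$ for every $j$, where $\hat s=(\hat w_1+\hat w_2)/\sqrt2$. Fact (F1) gives (R1).

Within a phase, neither agent's new answers can affect the other's queries. Links $j-1$ and $j+1$ belong to the agent that does not own link $j$. Given $\mathcal G_{p-1}$, the subspaces $F_{j-1}(p)$ and $E_{j+1}(p)$ are therefore jointly independent of $U_j$. The vector $a$ lies in the projection $Y'$ of $F_{j-1}(p)$ onto $E_j(p-1)^\perp$. Hence

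$$\mathbb E\|P_YU_ja\|^2\le\mathbb E\|P_YU_jP_{Y'}\|_{\rm F}^2\le\frac{r^2}{d-r}\le\eta,$$

which gives (R2). By Lemma 4, the relative error is at least $e^{-41}\sqrt\varepsilon>\varepsilon$ with probability at least $0.98$. ∎

**Corollary 1 (Optimal complexity).** Fix $0<\varepsilon\le\varepsilon_0$, and suppose $K\ge\log_2N$ and $\kappa\ge C$. Under Assumptions 1 and 2, on every network of diameter $D$, the optimal number of rounds in the worst case over dimensions is

$$N+(N^{3/4}+D)\sqrt\kappa$$

up to factors polylogarithmic in $N,K,\kappa$.

**Proof:** Theorem 1 gives the upper bound. Theorem 2(b) and (c) give the terms $N$ and $D\sqrt\kappa$, and also cover bounded $N$. For larger $N$, take $K_0=\lceil\log_2N\rceil$, so that $L\ge N/2$. If the condition on $\kappa$ in part (a) holds, that part gives the remaining term. Otherwise, $N\ge cK_0^{-5/4}N^{3/4}\sqrt\kappa$, and part (b) suffices. ∎

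**Remark:** With $K=K_0=4$ and $\kappa=N$, Theorem 2(a) requires $\Omega(N^{17/16})$ rounds. With a common index, the same pooled model needs only $N$ rounds, up to logarithmic factors.

## 7. CONCLUSION AND FUTURE WORKS

For feature-distributed least squares with matrix-vector access and at least $\log_2N$ agents, independent sampling changes the optimal dimension-free coefficient of $\sqrt\kappa$ from $N^{1/2}$ to $N^{3/4}$, up to logarithms. Pairwise coincidences, combined with tracking over several time scales, attain this rate on every connected network.

Three questions remain outside these results. The first is the exact exponent for a fixed number of agents. The second is the complexity for general smooth convex losses. The third concerns scalar predictions. Theorem 1 applies to them, but one backward pass then reveals a whole data block, so a comparable lower bound would need a restriction on memory or communication.
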